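# Breakdown and recovery of the restricted Haar ensemble in quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late-time theories of quantum neural networks model a trained circuit as a random circuit conditioned on fitting the data, the restricted Haar ensemble. We ask whether gradient flow actually samples this ensemble. For the random Pauli ansatz with $L$ parameters in dimension $d$, and targets inside the range of a Pauli observable, we compute the asymptotic total variation distance between the two. Training converges once $L$ is a large constant times $d$, but for nonzero targets the trained circuit is perfectly distinguishable from a typical solution whenever $L\ll d^2$. The witness is an explicit shift of the tangent kernel, which also determines the frozen gradient angles. For one nonzero target $y$ the distance is asymptotically $\operatorname{erf}\big(d|\log(1-y^2)|/(4\sqrt L)\big)$. For two or more it stays positive even when $L\gg d^2$. The dynamical transition can restore the ensemble: for one data state and $d^{7/4}\le L\ll d^2$, the limiting distance drops from one to zero when the target reaches an extreme eigenvalue of the observable.

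## I. Introduction

A quantum neural network (QNN) with many parameters can fit its training data in many ways, and the optimizer selects one of them. Random unitary ensembles describe such a network well at initialization. Describing it after training is harder, because the selected solution depends on the entire trajectory.

Zhang, Liu, Jiang and Zhuang [1], extending Ref. [2], found that the target values drive a transition among seven types of training dynamics. They describe the converged circuit by a restricted Haar ensemble, in which the total unitary is constrained by the data and its partial products remain Haar random. From this ensemble they compute late-time averages of the quantum neural tangent kernel (QNTK). The model treats a trained circuit as a typical solution of the training problem.

Existing theory does not decide whether this is correct. The QNTK analysis of Ref. [3] and the Wishart-process description of Ref. [4] average over untrained circuits. You, Chakrabarti and Wu [5] prove convergence of variational eigensolvers with $\mathrm{poly}(d)$ parameters, and Ref. [6] identifies the infinite-depth flow for supervised learning. Girardi and De Palma [7] find the law of the trained outputs in a linearized regime. For classical networks, the relation between training and conditioning is debated as the volume hypothesis [8, 9].

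In this work, we compute the likelihood ratio between the trained and the conditioned circuit, including all hidden layers. We also obtain convergence from random initialization at depth linear in $d$, and the leading finite-depth correction to the trained QNTK. We know of no earlier proof of any of these results for this ansatz.

Three ideas in the proofs are borrowed. Following a density along a flow by Liouville's formula is familiar from nonequilibrium sampling [10] and from studies of gradient descent [11]. Propagating likely events along a flow by a union bound in time is Bourgain's invariant-measure argument [12], adapted here to a dissipative flow. The second-moment calculation in Sec. VI follows the one for spiked covariance models [13].

## II. Overview of results

We consider the random Pauli ansatz of Ref. [1] in dimension $d=2^n$,
$$U(\theta)=W_Le^{-i\theta_LP_L/2}\cdots W_1e^{-i\theta_1P_1/2}\,W_0 .$$
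The $W_\ell$ are independent Haar unitaries, with $W_0$ the random rotation that generates the data. The generators $P_\ell$ and the observable $O$ are non-identity Pauli strings, and the initial angles are uniform. For orthonormal data $\psi_1,\dots,\psi_N$ with targets $y_\alpha$, put
$$M=U^\dagger OU,\quad M_{\alpha\beta}=\langle\psi_\alpha|M|\psi_\beta\rangle,\quad o_\alpha=M_{\alpha\alpha},\quad s_\alpha=\sqrt{1-o_\alpha^2},\quad \epsilon_\alpha=o_\alpha-y_\alpha .$$
Training is gradient flow of the squared error, with time normalized as
$$\dot\theta_\ell=-2\gamma\sum_\alpha\epsilon_\alpha\frac{\partial o_\alpha}{\partial\theta_\ell},\qquad \gamma=\frac{d^2-1}{dL}.$$
The loss is analytic on a torus, so the flow has a limit.

We fix $N$, $y$ and an exponent $p$, and let $d\to\infty$ with $L\le d^p$. Constants $c,C>0$ depend only on $N,y,p$. The notation $f\ll g$ means $f/g\to0$.

A circuit is the list of its layers $W_0$ and $W_\ell e^{-i\theta_\ell P_\ell/2}$. The **trained ensemble** $\mathcal Q$ is the law of this list at $t=\infty$. The **restricted Haar ensemble** $\mathcal R_a$ is its initial law conditioned on the output vector being $o=a$. For $N=1$ and $a=\pm1$, this means the invariant law with $M\psi=\pm\psi$. Conditioning is how we extend the ensemble of Ref. [1] to all targets. For state preparation with unit fidelities, the same prescription gives its block-diagonal form.

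The QNTK is $K_{\alpha\beta}=\sum_\ell\partial_{\theta_\ell}o_\alpha\,\partial_{\theta_\ell}o_\beta$. We define its relative fluctuation $Z$ and the rescaled overlaps $\zeta$ by
$$\kappa_{\alpha\beta}\equiv2\gamma K_{\alpha\beta}=\delta_{\alpha\beta}-|M_{\alpha\beta}|^2+s_\alpha s_\beta Z_{\alpha\beta},\qquad \zeta_{\alpha\beta}=\frac{\sqrt d\,M_{\alpha\beta}}{s_\alpha s_\beta}\quad(\alpha<\beta).\tag{1}$$
At initialization and under $\mathcal R_y$, the matrix $Z$ has mean zero and size $L^{-1/2}$.

Targets $y\in(-1,1)^N$ give the *frozen-kernel dynamics* of Ref. [1]. For these, let $\bar o_\alpha$ solve $\dot{\bar o}_\alpha=-(1-\bar o_\alpha^2)(\bar o_\alpha-y_\alpha)$ with $\bar o_\alpha(0)=0$, and set
$$B_{\alpha\beta}(t)=\int_0^t\frac{d(\bar o_\alpha\bar o_\beta)}{\sqrt{(1-\bar o_\alpha^2)(1-\bar o_\beta^2)}},\qquad B=B(\infty),\qquad \sigma^2=\frac{d^2}{2L}\operatorname{tr}B^2 .$$
Then $B_{\alpha\alpha}=-\log(1-y_\alpha^2)$, and $B_{\alpha\beta}$ has the sign of $y_\alpha y_\beta$.

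**Theorem 1 (Trained kernel).** *Let $y\in(-1,1)^N$. There is a constant $C_1$ such that for $L\ge C_1d$, with probability $1-o(1)$, we have $|\epsilon(t)|\le Ce^{-ct}$ for all $t$, and*
$$Z(\infty)=Z(0)-\gamma B+O\Big((d/L)^{3/2}+\frac{\log d}{\sqrt{Ld}}\Big).\tag{2}$$
*If $d\ll L\ll d^2$, then in probability*
$$K_{\alpha\beta}(\infty)=\frac12\sqrt{(1-y_\alpha^2)(1-y_\beta^2)}\Big(\frac Ld\,\delta_{\alpha\beta}-B_{\alpha\beta}\Big)+o(1).\tag{3}$$

The restricted Haar ensemble gives Eq. (3) without the term $B_{\alpha\beta}$. In this range of depths, the cosine of the frozen angle between two gradients is $-(d/L)(B_{\alpha\beta}+o(1))$. The angle is obtuse for targets of equal sign and acute for targets of opposite sign.

Write $\mathcal N_{\mathbb C}(v)$ for the centered circular complex Gaussian of variance $v$.

**Theorem 2 (Distance between the ensembles).** *Let $y\in(-1,1)^N$ be nonzero and $L\ge C_1d$. Up to $o(1)$, the total variation distance $d_{\rm TV}(\mathcal Q,\mathcal R_y)$ equals the distance between*
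$$\mathcal N(\sigma,1)\otimes\bigotimes_{\alpha<\beta}\mathcal N_{\mathbb C}(1)\qquad\text{and}\qquad\mathcal N(0,1)\otimes\bigotimes_{\alpha<\beta}\mathcal N_{\mathbb C}\Big(\frac1{1+y_\alpha y_\beta}\Big).$$

The parameter $\sigma$ diverges as a target approaches $\pm1$. Nevertheless, the discrepancy disappears at the *critical point* and in the *frozen-error dynamics*.

**Theorem 3 (Recovery at the transition).** *Let $N=1$, $|y|\ge1$ and $L\ge d^{7/4}$. Then $d_{\rm TV}(\mathcal Q,\mathcal R_{\operatorname{sgn}y})\to0$.*

The table lists some consequences.

| Targets | Depth | Distance, up to $o(1)$ |
|---|---|---|
| Inside, not all zero | $C_1d\le L\ll d^2$ | $1$ |
| Inside, exactly one nonzero target $y$ | $L\ge C_1d$ | $\operatorname{erf}\big(-d\log(1-y^2)/(4\sqrt L)\big)$ |
| Inside, $N=2$, $w=y_1y_2\ne0$ | $L\gg d^2$ | $\lvert w\rvert(1+w)^{-1-1/w}$ |
| On or beyond the boundary, $N=1$ | $L\ge d^{7/4}$ | $0$ |

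## III. Dynamical equations for the circuit layers

In this section, we write training as a flow of the generators and state the estimates that control it.

Let $U_\ell$ be the product of the layers acting before the $\ell$th rotation. Put $X_\ell=U_\ell^\dagger P_\ell U_\ell$ and $\omega=(X_1,\dots,X_L,M)$. Initially these are independent, uniformly random, traceless reflections. Call their law $\mu$. Under $\mathcal R_a$ only the law of $M$ changes.

Increasing $\theta_\ell$ conjugates $M$ and each $X_k$ with $k>\ell$ by a rotation generated by $X_\ell$. These shifts preserve $\mu$, and training is an autonomous flow of $\omega$. One may also multiply $U_\ell$ on the left by a unitary commuting with $P_\ell$, or $U$ by one commuting with $O$. This fixes $\omega$ and commutes with training. Both ensembles are therefore uniform given $\omega$, and their distance can be computed on $\omega$.

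From now on, $\nabla$ and $\Delta$ refer to $\vartheta=\theta/\sqrt{2\gamma}$. Thus $\dot\vartheta=-\sum_\alpha\epsilon_\alpha\nabla o_\alpha$ and $\dot\epsilon=-\kappa\epsilon$. By Liouville's formula, the law at time $t$ has a density $\rho_t$ with respect to $\mu$ given by
$$\log\rho_t(\omega(t))=\int_0^t\sum_\alpha\big(\kappa_{\alpha\alpha}+\epsilon_\alpha\Delta o_\alpha\big)\,dt'.\tag{4}$$

Write $M\psi_\alpha=o_\alpha\psi_\alpha+s_\alpha u_\alpha$, where $u_\alpha\perp\psi_\alpha$ is a unit vector, and define
$$A_\alpha=\frac i{\sqrt2}\big(|u_\alpha\rangle\langle\psi_\alpha|-|\psi_\alpha\rangle\langle u_\alpha|\big),\qquad (JA)_\ell=\sqrt\gamma\operatorname{tr}(X_\ell A),\qquad J^*\phi=\sqrt\gamma\sum_\ell\phi_\ell X_\ell .$$
Then $\nabla o_\alpha=s_\alpha JA_\alpha$ and $s_\alpha s_\beta\operatorname{tr}A_\alpha A_\beta=\delta_{\alpha\beta}-|M_{\alpha\beta}|^2$. Unitary invariance gives
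$$\mathbb E\,X\otimes X=\frac{d\,\mathrm{SWAP}-1}{d^2-1}.\tag{5}$$
Hence, given $M$, the matrices
$$F_\ell^\alpha=\gamma X_\ell\operatorname{tr}(X_\ell A_\alpha)-A_\alpha/L$$
are centered and independent in $\ell$. Let $F^\alpha_{<k}=\sum_{\ell<k}F_\ell^\alpha$ and $F^\alpha=F^\alpha_{<L+1}$. Then $Z_{\alpha\beta}=\operatorname{tr}A_\alpha F^\beta$.

Let $D_\nu$ be the derivative along $\nabla o_\nu$, so that $\partial_t=-\sum_\nu\epsilon_\nu D_\nu$. The exact equations are
$$\begin{aligned}D_\nu X_k&=\frac{is_\nu}{\sqrt2}\Big[\frac{k-1}LA_\nu+F^\nu_{<k},\,X_k\Big],\\ D_\nu M&=|\psi_\nu\rangle\langle\psi_\nu|-M|\psi_\nu\rangle\langle\psi_\nu|M+\frac{is_\nu}{\sqrt2}[F^\nu,M].\end{aligned}\tag{6}$$

We control the fluctuations at a deviation level $H$. For a large constant $C_0$, assume
$$C_0(d^2/L+\log d)\le H\le d/C_0,\qquad\text{and put}\qquad \xi=\sqrt{H/L},\quad m=\sqrt{H/d}.$$
Then $\gamma\le\xi\le m^2\le1/C_0$. In estimates expressed through $\xi$ and $m$, the constants do not depend on $C_0$.

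Let $\mathcal V=\{\psi_\alpha,u_\alpha\}_{\alpha\le N}$. Call $\omega$ *very good* if the following bounds hold for all indices, all $v,w\in\mathcal V$, and $Y\in\{1,M\}$.

- **(G1)** $\|J^*\phi\|\le C_*\sqrt{(d+|I|)/L}\,|\phi|$ whenever $\phi$ is supported in an interval $I$. Here $\|\cdot\|$ is the operator norm.
- **(G2)** $|F^\alpha_{<k}v|\le C_*\sqrt\gamma$, and both $\langle v|F^\alpha|w\rangle$ and $\sum_k\frac{k-1}L\langle v|F_k^\alpha|w\rangle$ have modulus at most $C_*\xi$.
- **(G3)** $\big|\sum_{\ell<k}\langle F^\alpha_\ell v|Y|F_k^\beta w\rangle\big|\le C_*\gamma m$.
- **(G4)** $|\langle v|X_\ell MX_\ell|w\rangle|\le C_*m$ and $|\Delta o_\alpha+d\,o_\alpha|\le C_*\sqrt d\,\xi$.
- **(G5)** $\sum_k\big|\operatorname{tr}\big(X_k[A_\alpha,F^\beta_{<k}]\big)\big|^2\le C_*$.

Call $\omega$ *good* if they hold with $2C_*$. At a good point, $Z=O(\xi)$.

**Lemma 4.** *For a suitable constant $C_*$ and any $M$ with all $s_\alpha>0$, the conditional probability under $\mu$ that $\omega$ is not very good is at most $CL^2e^{-H}$.*

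**Lemma 5.** *At a good point with $s_\alpha\ge c$ and $|M_{\alpha\beta}|\le m$ for $\alpha\ne\beta$,*
$$D_\nu M_{\alpha\beta}=\delta_{\alpha\nu}\delta_{\nu\beta}-M_{\alpha\nu}M_{\nu\beta}+O(\xi),\tag{7}$$
$$D_\nu Z_{\alpha\beta}=-\gamma s_\nu\Big(\frac{o_\alpha}{s_\alpha}\delta_{\beta\nu}+\frac{o_\beta}{s_\beta}\delta_{\alpha\nu}\Big)+O(\xi m),\tag{8}$$
$$(\nabla^2o_\alpha)\nabla o_\nu=-\delta_{\alpha\nu}\,o_\alpha\nabla o_\alpha+O(m).\tag{9}$$
*For $N=1$, Eq. (8) holds uniformly in $s>0$.*

Both lemmas are proved in Methods.

## IV. Convergence and the trained kernel

In this section, we prove Theorem 1. The argument works for any admissible $H$. With probability $1-o(1)$, all $|M_{\alpha\beta}(0)|$, including the diagonal ones, are at most $m_0=C\sqrt{(\log d)/d}$. Call a trajectory *good* on $[0,t]$ if it starts in this way and stays in the good set.

### A. Evolution along a good trajectory

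Let $m_1=\max_{\alpha\ne\beta}|M_{\alpha\beta}|$. Suppose for now that $m_1\le m$ and $|o_\alpha|\le(1+\max_\beta|y_\beta|)/2$. Then $\kappa=\operatorname{diag}(s_\alpha^2)+O(m^2)\ge c$, so $|\epsilon|\le Ce^{-ct}$.

Comparing the equations for $o$ and $\bar o$, and using Eq. (7), gives
$$\partial_t|o-\bar o|\le-c|o-\bar o|+Ce^{-ct}\big(|o-\bar o|+m^2\big),\qquad \dot m_1\le C|\epsilon|(m_1+\xi).$$
By Gronwall's inequality,
$$|o-\bar o|+|\dot o-\dot{\bar o}|\le Cme^{-ct},\qquad m_1\le C(m_0+\xi).\tag{10}$$
For large $C_0$ these improve the two provisional bounds, which therefore persist while the trajectory is good.

Next, $\dot o=-\kappa\epsilon$ gives
$$\partial_t\log s_\alpha=o_\alpha\epsilon_\alpha+O\big(|\epsilon|(\xi+m_1^2)\big).\tag{11}$$
For $\alpha\neq\beta$, Eq. (7) gives $\dot M_{\alpha\beta}=(o_\alpha\epsilon_\alpha+o_\beta\epsilon_\beta)M_{\alpha\beta}+O(|\epsilon|m^2)$. We combine this with Eq. (11), and integrate Eq. (8) using Eq. (10). The result is
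$$\zeta(t)=\zeta(0)+O(\sqrt d\,m^2),\qquad Z(t)=Z(0)-\gamma B(t)+O(\xi m).\tag{12}$$

### B. Most trajectories are good

On a trajectory that is good on $[0,t]$, Eqs. (4), (10), (11) and (G4) give
$$\rho_t(\omega(t))\le e^{C(t+d\xi+\log d)}\prod_\alpha s_\alpha(t)^{-d}.$$
The product is exponentially large. It is cancelled by the density $f$ of $o$ under $\mu$, which satisfies $f(o)\le d^C\prod_\alpha s_\alpha^d$ when $s_\alpha\ge c$ (Methods A). Integrating first over the $X_\ell$ and using Lemma 4, we obtain
$$\mu\big(\text{good on }[0,t],\ \text{not very good at }t\big)\le e^{C(t+d\xi+\log d)-H}.\tag{13}$$

Each quantity in (G1)–(G5), divided by its threshold, is $d^C$-Lipschitz in $\vartheta$. A very good point therefore stays good for a time $d^{-C}$. Apply Eq. (13) on a grid of this mesh up to $T=C_2\log d$. Choose $C_2$ so that the remaining path, of length at most $Ce^{-cT}$, cannot lead from a very good point out of the good set.

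Since $d\xi\le H/\sqrt{C_0}$ and $\log d\le H/C_0$, the union bound is at most $e^{-H/2}$ for large $C_0$. Thus, with probability $1-o(1)$, the trajectory is good forever.

Taking $H=C_0(d^2/L+\log d)$ and $C_1\ge2C_0^2$ in Eq. (12) proves Eq. (2). If $d\ll L\ll d^2$, then $Z(0)$, $\xi m$ and the off-diagonal $|M_{\alpha\beta}(\infty)|^2$ are all $o(\gamma)$ in probability. The last of these follows from Eq. (12). Equation (1) now gives Eq. (3). ∎

## V. The trained ensemble: frozen-kernel dynamics

We now prove Theorem 2. Suppose first that $C_1d\le L\le d^{7/4}$, and pick $\alpha$ with $y_\alpha\neq0$. For large $C_1$, Eq. (2) gives $Z_{\alpha\alpha}\le-\gamma B_{\alpha\alpha}/2$ with $\mathcal Q$-probability $1-o(1)$. This event has $\mathcal R_y$-probability $o(1)$, since $L^{-1/2}\ll\gamma$. The distance tends to one, as claimed, because $\sigma\to\infty$.

For $L\ge d^{7/4}$, take $H=d^{1/4}\log^3d$. Then $dm^3\to0$, and hence $d\xi m$ and $\sqrt d\,m^2$ also tend to zero.

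### A. The likelihood ratio

Fix the $W_\ell$ and the initial output $a$. On the torus of angles, the coarea formula identifies $\mathcal R_a$ with surface measure on $\{o=a\}$, weighted by $f(a)^{-1}(\det\kappa)^{-1/2}$ times a constant. Let $\Pi_t$ project onto the normal space of the image of this surface at time $t$, and let
$$\mathcal H=\sum_\alpha\big(\nabla o_\alpha\nabla o_\alpha^T+\epsilon_\alpha\nabla^2o_\alpha\big).$$
The surface element contracts at rate $\operatorname{tr}[(1-\Pi_t)\mathcal H]$. The following lemma is proved in Methods.

**Lemma 6.** *(a) On a good trajectory,*
$$\operatorname{tr}[(1-\Pi_t)\mathcal H]=-(d-1)\,\epsilon\cdot o+O\big((m+\sqrt d\,\xi)e^{-ct}\big).$$
*(b) Two good trajectories with the same $W_\ell$, the same initial output and the same limit coincide.*

Near the limit, $\{o=y\}$ is a normally attracting manifold of equilibria, so the flow maps converge in $C^1$. By part (b) and the change of variables formula, the good part of $\mathcal R_a$ is carried to a measure whose density relative to $\mathcal R_y$, on its image, is
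$$q=\frac{f(y)}{f(a)}\sqrt{\frac{\det\kappa(\infty)}{\det\kappa(0)}}\;\exp\int_0^\infty\operatorname{tr}[(1-\Pi_t)\mathcal H]\,dt .\tag{14}$$

Substitute $\epsilon=-\kappa^{-1}\dot o$ and invert Eq. (1) to first order. This gives
$$-\int\epsilon\cdot o\,dt=\sum_\alpha\log\frac{s_\alpha(0)}{s_\alpha(\infty)}-\frac12\sum_{\alpha,\beta}\int Z_{\alpha\beta}\frac{d(o_\alpha o_\beta)}{s_\alpha s_\beta}+\frac1d\sum_{\alpha<\beta}\int|\zeta_{\alpha\beta}|^2\,d(o_\alpha o_\beta)+O(m^4).$$
By Eq. (12), $Z(t)=Z(\infty)+\gamma(B-B(t))+O(\xi m)$. With Eq. (10), the second term is therefore
$$-\tfrac12\operatorname{tr}BZ(\infty)-\tfrac\gamma4\operatorname{tr}B^2+O(\xi m).$$
Likewise, the third term is $d^{-1}\sum_{\alpha<\beta}y_\alpha y_\beta|\zeta_{\alpha\beta}(\infty)|^2+O(m^3)$.

Laplace's method (Methods A) gives
$$f(o)=(1+o(1))\,c_d\prod_\alpha s_\alpha^{d-2}\prod_{\alpha<\beta}(1+o_\alpha o_\beta)^{-1},\tag{15}$$
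with $c_d$ independent of $o$. The three factors of Eq. (14) thus contain $s_\alpha(\infty)/s_\alpha(0)$ to the powers $d-2$, $1$ and $-(d-1)$, which cancel. Uniformly over good trajectories, $\log q=\Lambda+o(1)$, where
$$\boxed{\ \Lambda=-\frac d2\operatorname{tr}(BZ)-\frac{\sigma^2}2+\sum_{\alpha<\beta}\Big(y_\alpha y_\beta|\zeta_{\alpha\beta}|^2-\log(1+y_\alpha y_\beta)\Big)\ }\tag{16}$$
is evaluated at the trained circuit.

### B. The Gaussian limit

Let $\mathcal T=\{m_1\le m\}$. Averaging over $a$ shows that a part of $\mathcal Q$ of mass $1-o(1)$ is bounded above by $(1+o(1))\,e^\Lambda1_{\mathcal T}\mathcal R_y$.

The measure $e^\Lambda1_{\mathcal T}\mathcal R_y$ has mass $1+o(1)$. Indeed, given $M\in\mathcal T$, the exponential of the first two terms of $\Lambda$ has mean $1+o(1)$, by Eq. (18) in Methods. Moreover, on $\mathcal T$ the density of $\zeta$ under $\mathcal R_y$ is $1+o(1)$ times that of $\bigotimes\mathcal N_{\mathbb C}(1/(1+y_\alpha y_\beta))$. The last term of $\Lambda$ tilts this into $\bigotimes\mathcal N_{\mathbb C}(1)$. It follows that
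$$\big\|\mathcal Q-e^\Lambda1_{\mathcal T}\mathcal R_y\big\|_1\to0 .\tag{17}$$

Since $\mathcal R_y(\mathcal T)\to1$, we have $d_{\rm TV}(\mathcal Q,\mathcal R_y)=1-\mathbb E_{\mathcal R_y}\min(1,e^\Lambda)+o(1)$. Given $M\in\mathcal T$, the central limit theorem makes $-d\operatorname{tr}(BZ)/(2\sigma)$ asymptotically standard normal, uniformly in $M$.

Along a subsequence on which $\sigma$ converges, $\Lambda$ therefore converges in law to the log-likelihood ratio of the two Gaussian measures in Theorem 2. Along a subsequence with $\sigma\to\infty$, we have $\Lambda\to-\infty$ in probability, and both distances tend to one. ∎

## VI. The trained ensemble: critical point and frozen-error dynamics

The shift of the kernel is tied to the direction $u$ in $M\psi=o\psi+su$. At the boundary $s=0$, this direction can no longer be read from $M$. We prove Theorem 3 by stopping just before the boundary and averaging over $u$.

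By symmetry, take $y\ge1$. Since $\epsilon<0$, a change of time turns the flow into $\dot\vartheta=\nabla o$, with the same limit. Keep $H=d^{1/4}\log^3d$. At good points,
$$\dot o=s^2(1+Z),\qquad\partial_t\log s=-o\,(1+Z),\qquad\dot Z=-2\gamma o+O(\xi m).$$

### A. Stopping near the boundary

Stop when $o$ reaches $o_*=\sqrt{1-s_*^2}$, where $s_*=d^{-j}$ and $j$ is a large constant. On a good trajectory this takes a time $T=O(\log d)$. Liouville's formula now reads
$$\log\rho_t=-\int_0^t\Delta o\,dt'=d\log\frac{s(0)}{s(t)}+O(Td\xi).$$
Here $f\propto s^{d-2}$, $s\ge d^{-j}$ and $Td\xi\ll H$. The argument of Sec. IV B therefore shows that the trajectory is good up to time $T$ with probability $1-o(1)$.

The flow carries $\{o=a\}$ injectively into $\{o=o_*\}$. The flux of $\mu$ through $\{o=a\}$ is $\kappa f(a)\mathcal R_a$, so the transported density is
$$\frac{f(o_*)\kappa(T)}{f(a)\kappa(0)}\exp\Big(-\int_0^T\Delta o\,dt\Big)=\exp\Big(-d\int_0^ToZ\,dt+o(1)\Big).$$
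Put $\beta(t)=\int_0^to\,dt'$ and $B=-\log s_*^2$. Then
$$2\beta(T)=B+O(Tm^2),\qquad Z(t)=Z(T)+2\gamma\big(\beta(T)-\beta(t)\big)+O(T\xi m).$$
The density is thus $e^{\Lambda+o(1)}$, with $\Lambda=-dBZ/2-\sigma^2/2$ and $\sigma^2=d^2B^2/(2L)$. By Eq. (18), $e^\Lambda$ has mean $1+o(1)$. As in Sec. V, the stopped law is within $o(1)$ of $e^\Lambda\mathcal R_{o_*}$.

### B. Averaging over the hidden direction

Parametrize $\{o=o_*\}$ by pairs $(\omega_0,u)$, where $\omega_0=(X_1,\dots,X_L,M_0)$, $M_0\psi=\psi$, $M_0u=-u$ and $|u|=1$, through
$$M=M_0+s_*\big(|u\rangle\langle\psi|+|\psi\rangle\langle u|\big)-(1-o_*)\big(|\psi\rangle\langle\psi|-|u\rangle\langle u|\big).$$
Under $\mathcal R_{o_*}$, the point $\omega_0$ has law $\mathcal R_1$ and $u$ is uniform on its sphere. The $\omega_0$-marginal of $e^\Lambda\mathcal R_{o_*}$ therefore has density $\mathbb E_ue^{\Lambda}$, whose mean is $1+o(1)$.

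Apply Eq. (18) to two directions $u,u'$, for which $\operatorname{tr}AA'=\operatorname{Re}\langle u|u'\rangle$. The second moment of the density is
$$\mathbb E_{u,u'}\exp\Big(\sigma^2(\operatorname{Re}\langle u|u'\rangle)^2+o(1)\Big).$$
This tends to one, because $\sqrt d\operatorname{Re}\langle u|u'\rangle$ is subgaussian and $\sigma^2\ll d$. So the law of $\omega_0$ is within $o(1)$ of $\mathcal R_1$.

### C. The end of the trajectory

A small displacement need not be small in total variation, so we also control its derivative. Let $\mathcal W$ be the set of $\omega_0$ for which $|JA|^2\ge3/4$ for every unit direction $u\perp\psi$.

**Lemma 7.** *We have $\mathcal R_1(\mathcal W)\to1$. There is a constant $C$, independent of $j$, with the following property for large $j$. If $\omega_0$ is within $d^{-C}$ of $\mathcal W$, the flow from $(\omega_0,u)$ converges to a point $\pi(\omega_0,u)\in\{o=1\}$, and $\pi-\omega_0$ has $C^1$ norm at most $d^{C-j}$.*

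Let $\Psi(\omega_0,u)=(\pi,\hat u)$, where $\hat u$ is the normalized projection of $u$ onto the $-1$ eigenspace of the final $M$. For large $j$, the map $\Psi$ is $C^1$-close to the identity, to within any prescribed inverse power of $d$. It is therefore injective over $\mathcal W$.

The dimension of the manifold and the Lipschitz constant of $\Lambda$ are at most $d^C$. Hence $\Psi$ multiplies volumes by $1+o(1)$ and changes $\Lambda$ by $o(1)$. It thus changes $e^\Lambda\mathcal R_{o_*}$ by $o(1)$ in total variation. Taking first marginals proves Theorem 3. ∎

## VII. Discussion

Inside the accessible region, depth of order $d$ suffices for training, while depth beyond $d^2$ is needed to erase its trace from the kernel. Equation (16) identifies the bias: gradient flow weights each solution by the exponential of a linear function of its QNTK and of the squared overlaps. The overlap term is a multi-data effect that does not decay with depth. Training multiplies the variance of $M_{\alpha\beta}$ by $1+y_\alpha y_\beta$ relative to conditioning.

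These results are consistent with the frame-potential evidence of Refs. [1, 2]. For $N=1$, the stabilizers of $O$ and $\psi$ act transitively on the unitaries with $o=y$. Given convergence to this set, the total unitary therefore has exactly the restricted Haar law at every depth. The discrepancy lies in the hidden layers, where the frame potential of the total unitary cannot detect it.

Our proofs cover noiseless gradient flow, Pauli observables and a fixed number of orthogonal data. Theorem 3 is proved only for one data state, so the other six dynamics of Ref. [1] remain open for $N\ge2$. We do not expect the exponent $7/4$ to be optimal. The second moment in Sec. VI needs only $\sigma^2\ll d$, which suggests that recovery may begin at nearly linear depth.

## VIII. Methods

### A. Random matrix tools

We use three standard results.

1. If $g$ is $1$-Lipschitz on $U(d)$ in the Hilbert–Schmidt norm, then $\Pr(|g-\mathbb Eg|>x)\le2e^{-cdx^2}$ under Haar measure [14].
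2. A sum of $L$ independent centered variables of subexponential norm at most $r$ is $O(r(\sqrt{LH}+H))$ with probability $1-O(e^{-H})$ [15]. This is Bernstein's inequality. Its proof applies unchanged to martingale increments with the same conditional bounds.
3. For $k\le d/2$, a $k\times k$ compression $Y$ of a uniform traceless reflection has density proportional to $\det(1-Y^2)^{d/2-k}$ on $\|Y\|<1$ [16].

The normalizing constant in the third result is polynomial in $d$. Hadamard's inequality for $1\pm Y$ then gives the bound on $f$ used in Sec. IV.

At fixed diagonal $o$, the function $\log\det(1-Y^2)$ is uniformly concave and equals
$$\sum_\alpha\log s_\alpha^2-2\sum_{\alpha<\beta}\frac{1+o_\alpha o_\beta}{s_\alpha^2s_\beta^2}|Y_{\alpha\beta}|^2+O\Big(\max_{\alpha\ne\beta}|Y_{\alpha\beta}|^3\Big).$$
Gaussian integration gives Eq. (15), uniformly on compact subsets of $(-1,1)^N$. When $dm^3\to0$ and $dm^2\to\infty$, the expansion also gives $\mathcal R_y(\mathcal T)\to1$ and the density of $\zeta$ used in Sec. V.

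The third result also shows that fixed moments of $\sqrt d\,Y$ are Gaussian up to $O(1/d)$. Take a bounded number of matrices of the form $A_\alpha$, with Gram matrix $\Sigma$. Then $Z_{\alpha\beta}=\langle JA_\alpha,JA_\beta\rangle-\Sigma_{\alpha\beta}$ is an average of $L$ independent centered subexponential variables. For real symmetric $B$ with $\|B\|d/L\to0$, expanding the cumulant generating function gives
$$\log\mathbb E\,e^{-\frac d2\operatorname{tr}BZ}=\frac{d^2}{4L}\operatorname{tr}\big[(B\Sigma)^2\big]+O\Big(\frac{\|B\|^2d}L+\frac{\|B\|^3d^3}{L^2}\Big).\tag{18}$$

### B. Proof of Lemma 4

For fixed unit vectors $v,w$, the variable $\sqrt d\,\langle v|X|w\rangle$ is centered and subgaussian. The same holds for $\sqrt d\,\langle v|XMX|w\rangle$ after centering.

For (G1), Bernstein's inequality and nets of size $e^{Cd}$ give
$$\sup_{|v|=|w|=1}\sum_{\ell\in I}d\,|\langle v|X_\ell|w\rangle|^2\le C(d+|I|)$$
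with probability at least $1-e^{-d}$. Apply Cauchy–Schwarz and a union bound over intervals.

Each $\langle v|F_\ell^\alpha|w\rangle$ is centered with subexponential norm $O(1/L)$. This gives the two scalar bounds in (G2). The vector bound follows at deviation level $Cd$, using a net.

For (G3) and (G5), stop the sums over $k$ when that vector bound first fails. The sum in (G3) is then a martingale with increments of conditional subexponential norm $O(\sqrt\gamma/L)$. It is therefore $O(\sqrt\gamma\,\xi)=O(\gamma m)$. In (G5), the commutator depends only on earlier generators, has rank at most four, and has norm $O(\sqrt\gamma)$. Each summand thus has conditional subexponential norm $O(\gamma/d)=O(1/L)$.

Finally, $\Delta o_\alpha=\gamma\sum_\ell\big(\langle\psi_\alpha|X_\ell MX_\ell|\psi_\alpha\rangle-o_\alpha\big)$, and Eq. (5) gives $\mathbb E\,XMX=-M/(d^2-1)$. Hence $\Delta o_\alpha$ has mean exactly $-d\,o_\alpha$. Subgaussian concentration gives both bounds in (G4). ∎

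### C. Proof of Lemma 5

Equation (7) follows from Eq. (6) and (G2).

For Eq. (8), we first show that
$$\langle F^\alpha v|F^\beta w\rangle=\gamma\,\delta_{\alpha\beta}\langle v|w\rangle+O(\gamma m),\qquad\langle F^\alpha v|M|F^\beta w\rangle=O(\gamma m).\tag{19}$$
Terms with distinct layer indices are covered by (G3). For $Y\in\{1,M\}$, terms with equal indices sum to
$$\gamma\sum_\ell(JA_\alpha)_\ell(JA_\beta)_\ell\,\langle v|X_\ell YX_\ell|w\rangle+O(1/L).$$
Now use $X_\ell^2=1$ for $Y=1$, and (G4) for $Y=M$.

Differentiate $s_\alpha u_\alpha=(1-|\psi_\alpha\rangle\langle\psi_\alpha|)M\psi_\alpha$. For $\nu=\alpha$, the first two terms of $D_\nu M$ change only the length of this vector. For $\nu\ne\alpha$, they contribute $O(m)$. The components of $[F^\nu,M]\psi_\alpha$ along $\psi_\alpha$ and $u_\alpha$ are $O(\xi)$. Therefore
$$D_\nu u_\alpha=\frac{is_\nu}{\sqrt2\,s_\alpha}\Big(s_\alpha F^\nu u_\alpha+(o_\alpha-M)F^\nu\psi_\alpha\Big)+r,$$
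where $r$ is a combination of vectors in $\mathcal V$ with coefficients $O(m)$. By Eq. (19) and (G2),
$$\operatorname{tr}\big[(D_\nu A_\alpha)F^\beta\big]=-\sqrt2\operatorname{Im}\langle F^\beta\psi_\alpha|D_\nu u_\alpha\rangle=-\gamma s_\nu\frac{o_\alpha}{s_\alpha}\delta_{\beta\nu}+O(\xi m).$$
This term and its transpose give the main term of Eq. (8).

The motion of the generators contributes
$$\frac{is_\nu}{\sqrt2}\sum_k\operatorname{tr}\Big(A_\alpha\Big[\frac{k-1}LA_\nu+F^\nu_{<k},\ \frac{A_\beta}L+F_k^\beta\Big]\Big)+(\alpha\leftrightarrow\beta).$$
The terms containing $A_\beta/L$ are antisymmetric in $\alpha,\beta$ and cancel. The commutator $[A_\alpha,A_\nu]$ vanishes for $\alpha=\nu$, and otherwise has coefficients $O(m)$ in the vectors of $\mathcal V$. The terms pairing $A_\nu$ with $F_k^\beta$ are thus $O(\xi m)$ by (G2). The rest is $O(\gamma m)$ by (G3). This proves Eq. (8). For $N=1$, the only division by $s$ occurs in $s_\nu/s_\alpha=1$, so the estimate is uniform.

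For Eq. (9), apply $D_\nu$ to $\nabla o_\alpha=s_\alpha JA_\alpha$. We have $D_\nu s_\alpha=-\delta_{\alpha\nu}o_\alpha s_\alpha+O(m)$, and $|JD_\nu A_\alpha|\le C|D_\nu u_\alpha|\le Cm$ by (G1). Equation (6), (G1) and (G5) give $|(D_\nu J)A_\alpha|\le C(m+\sqrt\gamma)\le Cm$. ∎

### D. Proof of Lemma 6

We first show that, within $\vartheta$-distance $d^{-1/2}$ of a good point,
$$|\nabla o_\alpha|+\|\nabla^2o_\alpha\|\le C,\qquad\|\nabla^3o_\alpha\|\le C\sqrt d.\tag{20}$$
A shift by $r\phi$, with $|\phi|=1$, conjugates $M$ by the ordered product $V(r)=\prod_\ell e^{-ir\sqrt{\gamma/2}\,\phi_\ell X_\ell}$. At a good point, $\|V'(0)\|\le C$ by (G1). In
$$V''(0)=-\gamma\sum_{\ell<k}\phi_\ell\phi_kX_kX_\ell-\gamma/2,$$
group the pairs by the smallest dyadic interval containing them. By (G1), intervals of length $2^i$ contribute at most $C(d+2^i)/L$ in total. Summing over $i$ bounds $\|V''(0)\|$, and hence the Hessian at the good point.

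Let $\lambda$ be the norm of $J^*$, from the Euclidean to the operator norm. Under a unit-speed shift, each $X_k$ moves at speed at most $\sqrt2\lambda$. Hence $\lambda$ grows at rate at most $\sqrt{2d}\,\lambda$, and $\lambda\le C$ throughout the ball.

At any point of the ball, expand $V'''(0)$ as an ordered sum and fix the middle index. The two outer sums have norm at most $\lambda$. Terms with three equal indices contribute $O(1)$. So $\|V'''(0)\|\le C\sqrt\gamma\sum_k|\phi_k|+C\le C\sqrt d$, and similarly $\|V''(0)\|\le C\sqrt d$. This bounds the third derivative, and integration gives the rest of Eq. (20).

*(a)* Let $\Gamma_t$ project onto the span of the $\nabla o_\alpha$. Equations (9) and (20) give
$$\|\dot\Gamma\|+\|(1-\Gamma)\mathcal H\Gamma\|\le Cm|\epsilon|,\qquad\|(1-\Gamma)\mathcal H(1-\Gamma)\|\le C|\epsilon|,\qquad\Gamma\mathcal H\Gamma\ge(c-C|\epsilon|)\Gamma .$$
The range of $\Pi_t$ consists of the solutions of $\dot n=\mathcal Hn$ that start in the range of $\Gamma_0$. For any nonzero such solution, $z=|(1-\Gamma)n|/|\Gamma n|$ satisfies
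$$\dot z\le(C|\epsilon|-c)z+Cm|\epsilon|(1+z)^2,\qquad z(0)=0.$$
Hence $z\le Cme^{-ct}$. Both projections have rank $N$, so $\Pi_t-\Gamma_t$ is $O(me^{-ct})$ in trace norm. Finally,
$$\operatorname{tr}[(1-\Gamma)\mathcal H]=\sum_\alpha\epsilon_\alpha\big(\Delta o_\alpha-\operatorname{tr}\Gamma\nabla^2o_\alpha\big),$$
and $\operatorname{tr}\Gamma\nabla^2o_\alpha=-o_\alpha+O(m)$ by Eq. (9). Condition (G4) completes the proof of (a).

*(b)* Mark the second trajectory with tildes. Lift both from the torus so that $x=\tilde\vartheta-\vartheta$ vanishes at $t=\infty$. Put $E=\kappa-\operatorname{diag}(s_\alpha^2)$ and $\eta=\sup_t\|\tilde E-E\|$, so that $\eta\le Cm^2$. The difference $\tilde o-o$ vanishes at $t=0$ and obeys
$$\partial_t|\tilde o-o|\le-c|\tilde o-o|+Ce^{-ct}\big(|\tilde o-o|+\eta\big).$$
Thus $\int_0^\infty|\tilde o-o|\,dt\le C\eta$.

While $|x|\le d^{-1/2}$, Eq. (20) gives $|\dot x|\le C|\tilde o-o|+Ce^{-ct}|x|$. Integrating backward from infinity gives $\sup|x|\le C\eta$. Since $Cm^2\ll d^{-1/2}$, this holds for all times.

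At good points, Eq. (9) gives $\nabla E=O(m)$. In the surrounding ball, Eq. (20) gives $\nabla^2E=O(\sqrt d)$. Hence $\eta\le C(m+\sqrt d\,m^2)\sup|x|=o(1)\,\eta$. It follows that $\eta=0$ and $x=0$. ∎

### E. Proof of Lemma 7

The quantity $|JA|^2$ is a real quadratic form in $u$, with mean one on the unit sphere. Bernstein's inequality and a net show that it is uniformly $1+O(\sqrt{d/L})$ with high probability. Thus $\mathcal R_1(\mathcal W)\to1$, and $|JA|^2\ge1/2$ on a $d^{-C}$-neighborhood of $\mathcal W$.

In that neighborhood $\partial_t\log s\le-1/4$. The vector field on the space of $\omega$ has size at most $d^Cs$, and its first two derivatives are at most $d^C$. For large $j$, a trajectory starting in the neighborhood of half the radius cannot leave the larger one. It stays within $d^Cs_*e^{-t/4}$ of its limit $\pi$.

Linearize the flow at $\pi$. The linearization vanishes on the tangent space of $\{o=1\}$. By Eq. (6), it acts on the normal coordinate $su$ as minus the symmetric operator with quadratic form $|JA|^2$. Its semigroup is therefore bounded by $d^C$, fixes the tangent space, and converges as $t\to\infty$.

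The variational equation along the trajectory differs from this linearization by a term of size $d^Cs_*e^{-t/4}$. By Duhamel's formula, the derivative of the flow converges locally uniformly and stays within $d^Cs_*$ of the semigroup. The parametrization $(\omega_0,u)\mapsto\omega$ is within $Cs_*$ of $(\omega_0,u)\mapsto\omega_0$ in $C^1$. Composing the two maps proves the lemma. ∎
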